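# The optimal size of regular fuzzy neural networks with ramp activations in the Sugeno integral norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Li and Yasuda studied approximation by four-layer regular fuzzy neural networks in the Sugeno integral norm. We determine, up to logarithmic factors, how many weights such approximation requires when $L\ge4$ hidden layers are allowed. The task is to approximate within $\epsilon$ every 1-Lipschitz fuzzy-valued function on $[0,1]^n$ that is bounded by 1, for every finite, sub-additive and continuous fuzzy measure. The weights are arbitrary bounded fuzzy numbers, and linear hidden units may feed only the output.

For the ramp activation $\sigma$ with values in $[0,1]$, the answer is $\epsilon^{-n}/L+\epsilon^{-(n+1)/2}$. For the ramp $2\sigma-1$ it is $\epsilon^{-n}/L+\epsilon^{-n/2}$, although the two activations are interchangeable in real-valued networks. In particular, with one input and the activation $\sigma$, no depth improves on four layers by more than a logarithmic factor.

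*Keywords:* Fuzzy measure; Sugeno integral; Regular fuzzy neural network; Lower bound; Depth

## 1 Introduction

A regular fuzzy neural network (RFNN) has fuzzy numbers as weights and computes by the extension principle. Liu [11] proved that four-layer RFNNs with real inputs approximate continuous fuzzy-valued functions. Li, Li and Yasuda [10] used Lusin's theorem to pass to measurable functions and the Sugeno integral norm, and Cao, Wang and Li [6] treated the Choquet integral. Error estimates for shallow constructions were given by Huang and Wu [9] and by Anastassiou [2]. We know of no earlier lower bound on the size of an RFNN beyond those inherited from real-valued networks.

For real-valued Lipschitz functions of $n$ variables, the effect of depth is understood. Yarotsky [15] showed that ReLU networks of depth $L$ need about $\epsilon^{-n}/L+\epsilon^{-n/2}$ weights, and Achour et al. [1] extended the lower bound to $L^p$ norms. This does not settle the fuzzy case. A fuzzy-valued target consists of two Lipschitz functions for every level $\alpha$. A single fuzzy weight consists of two arbitrary monotone functions of $\alpha$, so it has infinitely many real parameters.

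This note settles the fuzzy case, up to logarithms, for the activations
$$\sigma(t)=\min\{1,\max\{0,t\}\},\qquad \tau(t)=2\sigma(t)-1 .$$
Both are admissible in [10]. As in that paper, linear hidden units feed only the output. For Lipschitz targets and $L\ge4$, Theorem 3.1 gives the optimal sizes
$$\frac{\epsilon^{-n}}{L}+\epsilon^{-(n+1)/2}\quad\text{for }\sigma,\qquad\qquad \frac{\epsilon^{-n}}{L}+\epsilon^{-n/2}\quad\text{for }\tau .$$
Thus, at unrestricted depth, the level $\alpha$ costs one extra input dimension for $\sigma$ and only logarithmic factors for $\tau$. For $n=1$ and the activation $\sigma$, the four-layer architecture of [10] is already optimal within one logarithm.

The lower bounds $\epsilon^{-n}/L$ and $\epsilon^{-n/2}$ adapt the real-valued arguments of [4, 8, 15]. The new results are the lower bound $\epsilon^{-(n+1)/2}$ and the two matching constructions. The lower bound rests on the fact that a $\sigma$-unit changes its formula only a few times as $\alpha$ varies. The constructions combine the bit extraction of [4, 15] with a way of overwriting the data in a fuzzy weight as $\alpha$ decreases, in the spirit of write-once memories [13].

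The two activations differ because $\tau$ lets fuzzy multiplication take the maximum of two signals. For the role of maxima in real monotone networks, see [3].

## 2 Preliminaries

Let $T=[0,1]^n$. A *fuzzy measure* is a monotone set function $\mu$ on the Borel subsets of $T$ with $\mu(\emptyset)=0$. Let $\mathcal M$ be the class of fuzzy measures that are finite, sub-additive, and continuous along monotone sequences of sets. This is the class used in [10], and it contains Lebesgue measure.

The *Sugeno integral* of a measurable $f\ge0$ is
$$(S)\int_T f\,d\mu=\sup_{t\ge0}\ \min\{t,\mu(\{f\ge t\})\}.$$
Two facts follow at once from the definition.

- **(S1)** If the integral is less than $\epsilon$, then $\mu(\{f\ge\epsilon\})<\epsilon$.
- **(S2)** If $f\le\epsilon/2$ outside a set $E$ with $\mu(E)<\epsilon$, then the integral is less than $\epsilon$.

**Theorem 2.1** (Warren [14], cf. [8]) *Any $r$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(8eDr)^v$ sign vectors in $\{-,0,+\}^r$.*

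The usual bound is $(8eDr/v)^v$ for $r\ge v$. Repeating each polynomial $v$ times gives the form above.

The letters $c,C$ and the constants in $O(\cdot)$ depend only on $n$.

## 3 The size of regular fuzzy neural networks that approximate in fuzzy mean

Let $\mathcal F_0(\mathbb R)$ be the set of bounded fuzzy numbers. Write $[A_\alpha^-,A_\alpha^+]$, $0<\alpha\le1$, for the cuts of $\tilde A$. The functions $A^+$ and $-A^-$ are bounded, nonincreasing and left-continuous, and $A_1^-\le A_1^+$. Every such pair of functions defines a fuzzy number [7]. Real numbers and compact intervals are regarded as fuzzy numbers. Put
$$d(\tilde A,\tilde B)=\sup_\alpha\max\{|A^-_\alpha-B^-_\alpha|,\,|A^+_\alpha-B^+_\alpha|\},\qquad \Delta_S(\tilde F,\tilde H)=(S)\int_T d(\tilde F,\tilde H)\,d\mu .$$
Under the extension principle, sums, products and continuous functions act cut by cut, by interval arithmetic [12].

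**Definition 3.1** A *$\varphi$-network* is a finite directed acyclic graph with $n$ input nodes, which emit $x_1,\dots,x_n$. The other nodes are *units*. Each edge $uv$ has a weight $\tilde W_{uv}\in\mathcal F_0(\mathbb R)$, and each unit $v$ has a threshold $\tilde\Theta_v\in\mathcal F_0(\mathbb R)$. From the signals $\tilde Z_u$ of its predecessors, $v$ forms
$$\tilde S_v=\tilde\Theta_v+\sum_u\tilde W_{uv}\cdot\tilde Z_u .$$
A *$\varphi$-unit* emits $\varphi(\tilde S_v)$, and a *linear unit* emits $\tilde S_v$.

One linear unit, with no outgoing edges, gives the output $\tilde H(x)$. The other units are *hidden*, and a linear hidden unit may feed only the output. The *size* is the number of weights and thresholds. The *depth* is the largest number of hidden units on a path.

The four-layer class $\mathcal H[\sigma]$ of [10] consists of $\sigma$-networks of depth 2 whose second hidden layer is linear. In its subclass $\mathcal H_0[\sigma]$, only the output weights are fuzzy.

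**Definition 3.2** Let $\mathrm{Lip}(T)$ consist of all $\tilde F:T\to\mathcal F_0(\mathbb R)$ with
$$d(\tilde F(x),\tilde F(x'))\le|x-x'|,\qquad d(\tilde F(x),0)\le1 .$$
Let $W_\varphi(\epsilon,L)$ be the least $W$ such that, for all $\mu\in\mathcal M$ and $\tilde F\in\mathrm{Lip}(T)$, some $\varphi$-network of size at most $W$ and depth at most $L$ satisfies $\Delta_S(\tilde F,\tilde H)<\epsilon$. Both the graph and the weights may depend on $\mu$ and $\tilde F$.

We first prove two counting propositions and two constructive ones.

### Counting patterns

Fix points $x^1,\dots,x^M\in T$ with $M\ge2$, a number $K=2^J\ge2$, levels $\alpha_0>\dots>\alpha_K$, and real numbers $c_0,\dots,c_K$. The *pattern* of a network is the array of bits
$$b(i,k)=\begin{cases}1&\text{if }H^+_{\alpha_k}(x^i)>c_k,\\0&\text{otherwise.}\end{cases}$$

There are at most $\exp(CW\log(MW))$ architectures of size at most $W$, so in the next two proofs we may fix one. At any one level, the computation is then determined by the vector $w$ of endpoints of the weights and thresholds. This vector has at most $2W$ coordinates.

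**Proposition 3.1** *Let $\varphi\in\{\sigma,\tau\}$ and $L\ge1$. The $\varphi$-networks of size at most $W$ and depth at most $L$ have at most $\exp(CKWL\log(MW))$ patterns.*

**Proof.** We use the partition argument of [4]. Fix $k$. Sort the units into at most $\min\{L+1,W\}$ layers, each fed only by the inputs and earlier layers.

Suppose the vectors $w$ are partitioned so that, on each part, all endpoints in the first $j$ layers at all the $x^i$ are fixed polynomials of degree at most $j$. Refine each part twice.

First, for each edge entering the next layer and each $x^i$, compare the four products of endpoints. This takes at most $6WM$ polynomials. On each resulting part, the endpoints of the sums $\tilde S_v$ are fixed polynomials of degree at most $j+1$.

Second, compare these endpoints with $0$ and $1$, or with $c_k$ at the output. This takes at most $4WM$ polynomials.

By Theorem 2.1, each layer multiplies the number of parts by at most $(MW)^{CW}$. Multiplying over the layers and the $K+1$ levels gives the bound. □

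The next proposition is specific to $\sigma$. Its point is that the term $W^2$ is not multiplied by $K$.

**Proposition 3.2** *The patterns of all $\sigma$-networks of size at most $W$, of any depth, can be covered by*
$$\exp\big(C(W^2J^2+WK\log(MW))\big)$$
*Hamming balls of radius $MK/8$.*

**Proof.** *Step 1: states.* Call the following inequalities *flags*:

- $w^+>0$ and $w^-<0$, for each edge, where $[w^-,w^+]$ is the cut of its weight;
- $s^+>0$, $s^+>1$, $s^-<1$ and $s^-<0$, for each $\sigma$-unit $v$, where $[s^-,s^+]$ is the cut of $\tilde S_v$.

There are at most $4W$ flags. The *state* $\Sigma(i,k)$ is the set of flags that hold at the input $x^i$ and the level $\alpha_k$. Cuts grow as the level decreases, so
$$\Sigma(i,0)\subset\Sigma(i,1)\subset\dots\subset\Sigma(i,K).\tag{3.1}$$

An edge entering a hidden unit starts at an input or at a $\sigma$-unit. It therefore carries a cut with $0\le z^-\le z^+$. The upper endpoint of its product with the weight is $w^+z^+$ if $w^+>0$, and $w^+z^-$ otherwise. The lower endpoint is $w^-z^+$ if $w^-<0$, and $w^-z^-$ otherwise. The flags also decide whether $\sigma(s^\pm)$ equals $0$, $s^\pm$ or $1$.

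Given $i$ and any set $\Sigma$ of flags, evaluate the hidden units formally by the formulas that $\Sigma$ prescribes. Use any fixed convention if $\Sigma$ is inconsistent. Each flag $f$ then becomes an inequality $p_{\Sigma,i,f}(w)>0$, where the polynomial has degree at most $W$. By induction along the graph, the true state at $x^i$ equals $\Sigma$ if and only if
$$\{f:p_{\Sigma,i,f}(w)>0\}=\Sigma .$$

*Step 2: one level.* Fix $k$ and $A\subset\{1,\dots,M\}$. Suppose that, for each $i\in A$, the state $\Sigma(i,k)$ is known to lie in a given list of at most $2^u$ sets. We claim that the family $(\Sigma(i,k),b(i,k))_{i\in A}$ has at most
$$\exp\big(CW(u+\log(MW))\big)\tag{3.2}$$
possible values.

Indeed, by Step 1 the states are determined by the signs of at most $4WM2^u$ polynomials, to which Theorem 2.1 applies. Once the states are fixed, all hidden endpoints at these points are fixed polynomials. The output unit then contributes a factor $(MW)^{CW}$, as in Proposition 3.1.

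*Step 3: all levels.* Consider the dyadic subintervals $[k',k'']$ of $[0,K]$ of lengths $r=2,4,\dots,K$. Call one *heavy for $i$* if
$$|\Sigma(i,k'')\setminus\Sigma(i,k')|>u_r,\qquad u_r=\frac{32JWr}{K}.$$
Call $(i,k)$ *visible* if $k$ is interior to no interval that is heavy for $i$. By (3.1), at most $4W/u_r=K/(8Jr)$ intervals of length $r$ are heavy for $i$. There are $J$ lengths, so at most $MK/8$ pairs are invisible.

We record the states and bits of the visible pairs. Begin with $k=0$ and $k=K$, where every pair is visible and (3.2) applies with $u=4W$. Every other $k$ is the midpoint of exactly one dyadic interval $I=[k',k'']$. Treat these intervals in order of decreasing length.

If $I$ has a parent interval whose midpoint is invisible for $i$, then $(i,k)$ is invisible. Otherwise, by induction, the states of $i$ at both ends of $I$ have already been recorded. They tell us whether $I$ is heavy for $i$, and hence whether $(i,k)$ is visible. If it is visible, then
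$$\Sigma(i,k')\subset\Sigma(i,k)\subset\Sigma(i,k'')$$
leaves at most $2^{u_r}$ candidates, where $r$ is the length of $I$.

Thus the earlier record determines both the set $A$ and the lists of Step 2. The logarithm of the number of complete records is at most
$$2CW\big(4W+\log(MW)\big)+\sum_{r}\frac Kr\,CW\big(u_r+\log(MW)\big)=O\big(W^2J^2+WK\log(MW)\big).$$
A record determines the pattern except in at most $MK/8$ places. □

### Storing chains in a few monotone numbers

Let $B\ge1$ and $K\ge2$ be powers of two, and put $\Lambda=\log_2(BK)$. Vectors are ordered coordinatewise, and $e_1,\dots,e_B$ are the unit vectors of $\mathbb R^B$.

**Definition 3.3** A *monotone circuit* has real inputs $y_1,\dots,y_B$ and $w_1,\dots,w_p$, and gates of three kinds.

- An *affine gate* adds a constant, a real combination of the $y_r$, and a nonnegative combination of the $w_j$ and of earlier gates.
- A *$\sigma$-gate* applies $\sigma$ to an earlier gate.
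- A *max-gate* takes the maximum of two earlier gates.

Its size is the number of gates and wires, and its depth is the length of its longest path. Write $G(i,w)$ for its output when $y=e_i$.

The circuit *stores chains* if every chain $\mathcal C\subset\{0,\dots,K\}^B$ has an order-preserving map $w:\mathcal C\to\mathbb R^p$ such that
$$|G(i,w(h))-h_i|\le1\qquad(h\in\mathcal C,\ 1\le i\le B).$$

Every gate is nondecreasing in $w$. To prove that a circuit stores chains, it suffices to consider maximal chains
$$0=h^0<h^1<\dots<h^{BK},\qquad h^t-h^{t-1}=e_{i_t}.$$

**Proposition 3.3** *There is a monotone circuit without max-gates that stores chains and has $p=O(\Lambda)$, size $O(BK\Lambda)$ and depth $O(B\Lambda)$.*

**Proof.** A *moment* is a pair $(k,r)$ with $0\le k<K$ and $0\le r\le B$. Order the moments lexicographically. The *current vector* at $(k,r)$ is $h=h^{kB+r}$. Note that $(k,B)$ and $(k+1,0)$ have the same current vector.

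We define inputs that are nondecreasing along the moments and produce the output $h_i$ exactly. Assigning to each vector the inputs at its first moment then gives the required map.

*The inputs.* Consider the $2K-1$ dyadic intervals $I$ of $\{0,\dots,K-1\}$. Those of generation $j$ are numbered $\kappa(I)=0,\dots,2^j-1$ from left to right. A moment $(k,r)$ occurs *during $I$* if $k\in I$.

Attach to $I$ an integer $0\le u_I<2^N$, with $N=O(B\Lambda)$, whose binary digits hold the following data in fields of fixed lengths.

- If $I=\{k\}$, they hold $h^{kB}$ and $i_{kB+1},\dots,i_{kB+B}$.
- If $I$ has left half $I'$ and right half $I''$, they hold the current vector $v^I$ at the first moment of $I''$. This is also the current vector at the last moment of $I'$.

At the moment $(k,r)$, the inputs are $t=kB+r$ and, for each generation $j$,
$$a_j=2^N\kappa(I)+u_I,\qquad b_j=2^N\kappa(I)+2^N-1-u_I ,$$
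where $I$ is the interval of generation $j$ that contains $k$. All these inputs are nondecreasing.

*Decoding.* Each interval $I$ has its own decoder. If $I$ has generation $j$, the decoder starts from $a=a_j-2^N\kappa(I)$ and $b=b_j-2^N\kappa(I)$. For $l=N-1,\dots,0$ it computes
$$\beta_l=\sigma(a-2^l+1),\qquad \bar\beta_l=\sigma(b-2^l+1),$$
and then updates
$$a\leftarrow a-2^l+2^l\bar\beta_l,\qquad b\leftarrow b-2^l+2^l\beta_l .$$

During $I$, step $l$ begins with nonnegative integers satisfying $a+b=2^{l+1}-1$. Exactly one of them is at least $2^l$, and the update subtracts $2^l$ from that one. Hence $\beta_l$ is the $l$-th digit of $u_I$, and $\bar\beta_l=1-\beta_l$. So during $I$, every stored integer and its negative are given by affine gates.

For a stored vector $v$ and $y=e_i$, we also obtain
$$v_i=\sum_{s=1}^BK\sigma\Big(\frac{v_s}K+y_s-1\Big),\qquad -v_i=-K+\sum_{s=1}^BK\sigma\Big(\frac{-v_s}K+y_s\Big).$$
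The numbers $\pm i=\pm\sum_s sy_s$ are given by affine gates as well.

*The output.* We construct a gate $G_I$ that equals $h_i$ during $I$. For $I=\{k\}$, use the decoded data to form
$$G_I=h^{kB}_i+\sum_{s=1}^B\sigma\Big(\sigma(i_{kB+s}-i+1)+\sigma(i-i_{kB+s}+1)+\sigma(t-kB-s+1)-2\Big).$$
At the moment $(k,r)$, the sum counts the $s\le r$ with $i_{kB+s}=i$, as required.

For a longer interval, write $v$ for the decoded value of $v^I_i$ and put
$$G_I=v-K+K\sigma\Big(1+\frac{G_{I'}-v}K\Big)+K\sigma\Big(\frac{G_{I''}-v}K\Big).$$
In both formulas, the negative of a stored number is supplied by its own gate, so the circuit is monotone.

All gates are nondecreasing along the moments. During $I'$ we therefore have $G_{I'}=h_i\le v$ and $G_{I''}\le v$. During $I''$ we have $G_{I'}\ge v$ and $G_{I''}=h_i\ge v$. In both cases $G_I=h_i$.

The gate of the whole interval is the output. Each interval costs $O(N)$ in size, and the total depth is $O(N+\log K)$. □

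With max-gates, one decoder can serve a whole generation.

**Proposition 3.4** *There is a monotone circuit that stores chains and has $p=O(\Lambda)$, size $O(B\Lambda^2)$ and depth $O(B\Lambda+\Lambda^2)$.*

**Proof.** *Step 1: a circuit with minima.* We first compute all coordinates of $h^t$ using only maxima, minima and the addition of constants. The median of three numbers takes a bounded number of these operations.

Put $J=\Lambda+1$, and let $h^t=h^{BK}$ for $BK<t<2^J$. For $0\le j\le J$, the index $\kappa_j=\lfloor t/2^{J-j}\rfloor$ numbers the dyadic interval of $2^{J-j}$ times that contains $t$. For $j<J$, let $v^j=h^{t'}$, where $t'$ is the first time in the second half of this interval. Let $v^J=h^t$. Then $v^j$ depends on $t$ only through $\kappa_j$.

Fix $j$. Write the $N=B(1+\log_2K)$ binary digits of $v^j$ as signs $s_1,\dots,s_N$, with $+1$ for the digit 1 and $-1$ for the digit 0. Define
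$$u_0=0,\qquad u_l=s_l(u_{l-1}+2^lK).$$
By induction, for $l\ge1$ the number $u_l$ has sign $s_l$, and
$$2K\le|u_l|\le(2^{l+1}-2)K,\qquad u_{l-1}=|u_l|-2^lK .$$

Let $\gamma_j=2^{N+2+J-j}K$ and $a=\gamma_j\kappa_j$. The inputs of generation $j$ are $a$, $a+u_N$ and $a-u_N$. They are nondecreasing in $t$, because $\gamma_j$ exceeds every possible change of $u_N$. From them we compute successively
$$a+u_{l-1}=\max\{a+u_l,\,a-u_l\}-2^lK,\qquad a-u_{l-1}=\min\{a+u_l,\,a-u_l\}+2^lK .$$

To recover the coordinate $v^j_r$, start from $V=a$. For each of its digits, with place value $2^q$ and sign $s_l$, replace $V$ by
$$\operatorname{med}\{V,\ a+u_l,\ V+2^q\}.$$
Since $0\le V-a\le K$ and $2^q\le K$, this adds $2^q$ if $s_l=1$ and does nothing otherwise. We obtain $V_{j,r}=\gamma_j\kappa_j+v^j_r$.

Now set
$$U_{J,r}=V_{J,r},\qquad U_{j,r}=\operatorname{med}\{U_{j+1,r}-\gamma_{j+1},\ V_{j,r},\ U_{j+1,r}\}.$$
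We claim that $U_{j,r}=\gamma_j\kappa_j+h^t_r$. Use downward induction on $j$. Subtract $\gamma_j\kappa_j$ from the three arguments, and write $h=h_r^t$ and $v=v_r^j$.

- If $\kappa_{j+1}=2\kappa_j$, the arguments become $h-\gamma_{j+1},\ v,\ h$, and $v\ge h$.
- If $\kappa_{j+1}=2\kappa_j+1$, they become $h,\ v,\ h+\gamma_{j+1}$, and $v\le h$.

In both cases the median is $h$. In particular $U_{0,r}=h^t_r$. This circuit has $3(J+1)$ inputs, size $O(B\Lambda^2)$ and depth $D=O(B\Lambda)$.

*Step 2: removing the minima.* Put $\rho=4^D$. Replace each input $s$ by $-\rho^{-s}$, which is still nondecreasing in $t$. Keep the maxima, replace each minimum by a sum, and replace the addition of a constant $\theta$ by multiplication by $\rho^{-\theta}$. The result is a monotone circuit.

By induction, a gate of depth $k$ with old value $s$ has a new value $-X$, where
$$\rho^{-s}\le X\le2^k\rho^{-s}.$$
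Let $-X_r$ be the new value of $U_{0,r}$. Since $0<X_r\le\sqrt\rho$, we can select
$$-X_i=\max_r\{-X_r-\rho(1-y_r)\}.$$
This number satisfies
$$\Big|-\frac{\ln X_i}{\ln\rho}-h_i^t\Big|\le\frac12,\qquad |\ln X_i|\le R:=K\ln\rho .$$

*Step 3: the logarithm.* It now suffices to compute $\ln X$ within $1/2$, for $|\ln X|\le R$, using minima and affine combinations with nonnegative coefficients. Changing the sign of every signal turns such a computation into a monotone circuit that sends $-X$ to approximately $-\ln X$. Division by $\ln\rho>1$ then gives $h_i^t$ within 1.

We begin with the square root. We double the number of tangent lines at each step, an idea related to the polygon construction of [5]. With $z=\frac12\ln X$, put
$$g_\theta(X)=\tfrac12(e^{-\theta}X+e^\theta)=\sqrt X\cosh(z-\theta),$$
$$P_\eta=\min_{\theta\in2\eta\mathbb Z}g_\theta,\qquad Q_\eta=\min_{\theta\in\eta+2\eta\mathbb Z}g_\theta .$$
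If $j\eta\le z\le(j+1)\eta$, these two minima are attained at $j\eta$ and $(j+1)\eta$, in some order. The addition formula for $\cosh$ therefore gives
$$P_{\eta/2}=\min\{P_\eta,Q_\eta\},\qquad Q_{\eta/2}=\frac{P_\eta+Q_\eta}{2\cosh(\eta/2)} .$$
For $|\ln X|\le2R$ we have $P_R=g_0$ and $Q_R=\min\{g_{-R},g_R\}$. On this range, $O(q)$ gates therefore compute $P_\eta$ for $\eta=2^{-q}R$, and
$$\sqrt X\le P_\eta(X)\le e^\eta\sqrt X .$$

Take the least $k$ with $2^k\ge16R^2$, and then the least $q$ with $\eta\le2^{-k-3}$. Let $Y_0=X$ and $Y_{j+1}=P_\eta(Y_j)$. By induction,
$$0\le\ln Y_j-2^{-j}\ln X\le2\eta ,$$
so every $Y_j$ stays in the permitted range. Also $|\ln Y_k|\le2^{1-k}R\le1$. Since $|e^v-1-v|\le v^2$ for $|v|\le1$, we get
$$|2^k(Y_k-1)-\ln X|\le2^{2-k}R^2+2^{k+1}\eta\le\tfrac12 .$$
This step uses $O(kq)=O(\log^2R)=O(\Lambda^2)$ gates and wires. □

### The main result

**Theorem 3.1** *For each $n\ge1$ there are $c,C,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$ and $4\le L\le\infty$, with $\ell=\ln(1/\epsilon)$.*

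(1) *For the nonnegative ramp $\sigma$,*
$$\frac c\ell\Big(\frac{\epsilon^{-n}}L+\epsilon^{-(n+1)/2}\Big)\le W_\sigma(\epsilon,L)\le C\ell^2\Big(\frac{\epsilon^{-n}}L+\epsilon^{-(n+1)/2}\Big).$$

(2) *For the signed ramp $\tau=2\sigma-1$,*
$$\frac c\ell\Big(\frac{\epsilon^{-n}}L+\epsilon^{-n/2}\Big)\le W_\tau(\epsilon,L)\le C\ell^2\Big(\frac{\epsilon^{-n}}L+\epsilon^{-n/2}\Big).$$

*Both lower bounds hold already for Lebesgue measure. For $n=1$, networks in $\mathcal H_0[\sigma]$ of size $O(1/\epsilon)$ achieve accuracy $\epsilon$ for all $\mu\in\mathcal M$ and $\tilde F\in\mathrm{Lip}(T)$.*

**Proof.** *Step 1: the lower bounds.* Let $\mu$ be Lebesgue measure, and let $K=2^J$ be the largest power of two with $16K\epsilon\le1$. Divide $T$ into $M=K^n$ equal cubes $Q_i$. For $0\le k\le K$ and $x\in Q_i$, put
$$\alpha_k=1-\frac k{2K},\qquad c_k=\frac{k+1/8}{2K},\qquad \psi(x)=\min\Big\{\frac14,\ K\operatorname{dist}(x,\partial Q_i)\Big\}.$$

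Let $\omega=(\omega(i,k))$ be an array of $P=M(K+1)$ bits. Define
$$f_\omega(x,\alpha_k)=\frac{k+\omega(i,k)\psi(x)}{2K}\qquad(x\in Q_i).$$
Interpolate linearly in $\alpha$, and keep $f_\omega$ constant in $\alpha$ for $\alpha\le1/2$. Then $f_\omega$ is nonincreasing in $\alpha$, is $\frac12$-Lipschitz in $x$, and takes values in $[0,1]$. So the cuts $[0,f_\omega(x,\alpha)]$ define a function $\tilde F_\omega\in\mathrm{Lip}(T)$.

Suppose that each $\tilde F_\omega$ has a network $\tilde H_\omega$ of size at most $W$ and depth at most $L$ with $\Delta_S(\tilde F_\omega,\tilde H_\omega)<\epsilon$. By (S1), the set $E_\omega=\{d(\tilde F_\omega,\tilde H_\omega)\ge\epsilon\}$ has measure less than $\epsilon$.

Let $x^i$ be the lower corner of $Q_i$ plus a common vector $\xi$, chosen uniformly from $[\frac1{4K},\frac3{4K}]^n$. The expected number of points $x^i$ in $E_\omega$ is at most $2^n\epsilon M$. Average over $\omega$ and apply Markov's inequality. This gives one $\xi$ such that, for at least half of all $\omega$, at most $2^{n+1}\epsilon M\le M/8$ of the points lie in $E_\omega$.

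We have $\psi(x^i)=1/4$. Hence $f_\omega(x^i,\alpha_k)=c_k\pm\frac1{16K}$, with the plus sign exactly when $\omega(i,k)=1$. The pattern of $\tilde H_\omega$ therefore agrees with $\omega$ in every row $i$ with $x^i\notin E_\omega$. So at least half of all arrays lie within Hamming distance $P/8$ of a pattern.

By Hoeffding's inequality, a Hamming ball of radius $P/4$ contains at most the fraction $e^{-P/8}$ of all arrays. Covering half of the arrays thus takes at least $\frac12e^{P/8}$ such balls. Depth never exceeds size, so for both activations Proposition 3.1 gives
$$M\le CW\min\{L,W\}\log(MW).\tag{3.3}$$
For $\sigma$, enlarge the radii in Proposition 3.2 by $P/8$. This gives
$$MK\le C\big(W^2J^2+WK\log(MW)\big).\tag{3.4}$$

If $W>M$, the asserted lower bounds are immediate. Otherwise $J$ and $\log(MW)$ are $O(\ell)$. Then (3.3) gives $W\ge cM/(L\ell)$ and $W\ge c\sqrt{M/\ell}$, while (3.4) gives
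$$W\ge\frac c\ell\min\{\sqrt{MK},\,M\}=\frac c\ell\sqrt{MK}.$$
This proves both lower bounds.

*Step 2: a shallow network.* Fix $\mu\in\mathcal M$ and $\tilde F\in\mathrm{Lip}(T)$. From now on, let $m$ and $K$ be the least powers of two with $m\ge8\sqrt n/\epsilon$ and $K\ge32/\epsilon$, and put $M=m^n$.

Among parallel hyperplanes, only countably many meet $T$ in a set of positive $\mu$-measure. Otherwise infinitely many disjoint sets would have measure above one positive constant. The unions of their tails would decrease to $\emptyset$, contradicting continuity.

We can therefore choose $\xi\in(-1,0)$ so that all the hyperplanes
$$x_\nu=\xi+2j/m\qquad(1\le\nu\le n,\ 0\le j\le m)$$
are null. By sub-additivity and continuity, there is $\delta>0$ such that their $\delta$-neighbourhood $E$ in $T$ has $\mu(E)<\epsilon$.

These hyperplanes bound $M$ cells $Q$ that cover $T$. Let $\tilde A_Q$ be a value of $\tilde F$ on $Q$, or $0$ if $Q$ misses $T$. Then $d(\tilde F(x),\tilde A_Q)\le\epsilon/4$ on $Q\cap T$. By (S2), it suffices to construct a network with
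$$d(\tilde H(x),\tilde A_Q)\le\epsilon/4\qquad(x\in (Q\cap T)\setminus E).\tag{3.5}$$

Put $s_{\nu,j}=\sigma((x_\nu-\xi-2j/m)/\delta)$. Outside $E$, the indicator of the cell with index $(j_1,\dots,j_n)$ is
$$\chi_Q=\sigma\Big(\sum_\nu(s_{\nu,j_\nu}-s_{\nu,j_\nu+1})-n+1\Big).$$
So $\sum_Q\tilde A_Q\cdot\chi_Q$ satisfies (3.5), with size $O(M)$ and depth 2. For $n=1$ the outer $\sigma$ can be omitted, and the network lies in $\mathcal H_0[\sigma]$. This proves the last assertion of the theorem.

The identity
$$\sigma(t)=\tau\big((\tau(t)+3)/4\big)\tag{3.6}$$
turns the depth-2 network into a $\tau$-network of size $O(M)$ and depth 4.

*Step 3: a deep network.* In this step we allow linear units anywhere, and we remove them in Step 4. Let $B\le M$ be a power of two. Take the circuit $G$ of Proposition 3.3 for part (1), and that of Proposition 3.4 for part (2).

For each $\nu$, start from $r=(x_\nu-\xi)/2$ and repeat $\log_2m$ times
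$$\beta=\sigma\big((2r-1)/\delta\big),\qquad r\leftarrow2r-\beta .$$
Outside $E$, this yields the $\log_2M$ binary digits that name the cell containing $x$. Use $\log_2B$ of them as a *position* $i$ and the others as a *group* $b$, and write $Q=(b,i)$. The indicator $y_i$ of a position, or $z_b$ of a group, is one $\sigma$-unit applied to the digits. This part has real weights, size $O(\ell(M/B+B))$ and depth $O(\ell)$.

Suppose each cell is given a nonincreasing left-continuous function $a_Q:(0,1]\to[0,2]$. For each group $b$, the vectors
$$h^b(\alpha)=\big(\lfloor Ka_{(b,i)}(\alpha)/2\rfloor\big)_{i\le B}$$
form a chain, and $h^b$ is left-continuous. Let $w^b$ be the map of Definition 3.3 for this chain. Each function $\alpha\mapsto w^b_j(h^b(\alpha))$ is a nonincreasing left-continuous step function. It is therefore the upper endpoint of a fuzzy number $\tilde V_{bj}$. For the lower endpoint we take the constant $w^b_j(h^b(1))$.

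Feed $\sum_b\tilde V_{bj}\cdot z_b$ into the circuit in place of $w_j$. Realize the affine gates by linear units and the $\sigma$-gates by $\sigma$-units. The $y_i$ are real and all other coefficients are nonnegative, so these units act on upper endpoints exactly as the gates act on real numbers.

For a max-gate, let the incoming signals $\tilde Z_1,\tilde Z_2$ have upper endpoints $p_1,p_2$ at a given level. Choose $\Gamma$ so that their supports lie in $[-\Gamma,\Gamma]$ for all $x\in T$. The signals
$$\tilde Z'_j=\sigma\big(\tilde Z_j/(2\Gamma)+[-\tfrac12,\tfrac12]\big)$$
have cuts $[0,p_j']$, where $p'_j=p_j/(2\Gamma)+\frac12$. Their difference has the cut $[-p_2',p_1']$. Hence the upper endpoint of
$$[-2\Gamma,2\Gamma]\cdot(\tilde Z_1'-\tilde Z_2')-\Gamma\tag{3.7}$$
is $\max\{p_1,p_2\}$.

On the cell $Q=(b,i)$, outside $E$, the resulting signal $\tilde G$ has its upper endpoint within 1 of $h^b_i(\alpha)$ at every level $\alpha$. For large $\Gamma$, the signal
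$$2\sigma\big(\tilde G/K+[-\Gamma,0]\big)\tag{3.8}$$
therefore has lower endpoint $0$ and upper endpoint within $4/K$ of $a_Q(\alpha)$.

If the $a_Q$ do not depend on $\alpha$, we can obtain a real signal with the same accuracy. In that case the $\tilde V_{bj}$ are real. We omit $[-\Gamma,0]$ from (3.8) and compute maxima by the real formula $p_2+2\Gamma\sigma((p_1-p_2)/(2\Gamma))$.

Let $\zeta_Q=(A_Q)_1^+$. Apply the construction to
$$a_Q(\alpha)=(A_Q)^+_\alpha-\zeta_Q\qquad\text{and}\qquad a_Q(\alpha)=\zeta_Q-(A_Q)^-_\alpha ,$$
and call the signals (3.8) $\tilde H_1$ and $\tilde H_2$. Apply its real version to $a_Q=\zeta_Q+1$, and call the result $H_3$. Then
$$\tilde H=\tilde H_1-\tilde H_2+H_3-1$$
is within $8/K\le\epsilon/4$ of $\tilde A_Q$ on $(Q\cap T)\setminus E$. This is (3.5).

*Step 4: removing the linear units.* Let a hidden linear unit emit $\tilde S$, with support in $[-\Gamma,\Gamma]$ for all $x\in T$. Then
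$$\tilde S=2\Gamma\,\sigma\Big(\frac{\tilde S}{2\Gamma}+\frac12\Big)-\Gamma=\Gamma\,\tau\Big(\frac{\tilde S}{2\Gamma}+\frac12\Big).$$

In part (1) there are no max-gates, so every edge leaving a linear unit has a real weight. Use the first expression, and absorb the factor and the constant into the following weights and thresholds. This gives a $\sigma$-network.

In part (2) use the second expression. It has no additive constant, so its factor can be absorbed even into the fuzzy weight in (3.7). Together with (3.6), this gives a $\tau$-network.

*Step 5: the choice of $B$.* Since $\Lambda=O(\ell)$, the networks just built have size
$$O(\ell M/B+\ell BK)\quad\text{in part (1)},\qquad O(\ell M/B+\ell^2B)\quad\text{in part (2)}.$$
Their depth is at most $C_0(\ell B+\ell^2)$, where $C_0$ depends only on $n$.

If $4\le L<2C_0\ell^2$, use the network of Step 2, whose size is $O(M)=O(\ell^2M/L)$. Otherwise put $B_0=\epsilon^{-(n-1)/2}$ in part (1) and $B_0=\epsilon^{-n/2}$ in part (2). Let $B$ be the largest power of two not exceeding $\min\{L/(2C_0\ell),B_0\}$. Then the depth is at most $L$, and
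$$M/B=O\big(\ell\epsilon^{-n}/L+\epsilon^{-n}/B_0\big).$$
Both upper bounds follow. □

**Remark 3.1** The restriction on linear units is essential in part (1). If they are allowed in every layer, then $\sigma$-networks obey the bounds of part (2). Indeed, Step 4 becomes unnecessary, and the proof of Proposition 3.1 does not use the position of the linear units. So linear hidden units, which are redundant in real-valued networks, change the exponent for RFNNs.

**Remark 3.2** The lower bounds place no restriction on the magnitude or precision of the weights. The deep constructions, like those of [15], use weights of very high precision. A factor $\ell^3$ remains between the upper and lower bounds, and we make no claim for smooth activations such as the logistic function.
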